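# The Exact Price of Regular Service in Fair Set Covering

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair lottery for set cover always meets a coverage quota in each group, and covers each individual $j$ with a promised probability $p_j$ [Duppala et al., 2026]. If the lottery is drawn afresh every day, an individual may still wait arbitrarily long. We ask what it costs to keep the promises on time: every day must be group fair, and in every window of $T$ days, $j$ must be covered at least $p_jT-D$ times. When each element lies in at most $f$ sets, the worst-case ratio between the best such schedule and the best lottery is exactly $W(D)/(W(D)-1)$, where

$$W(D)=\sum_{k=0}^{\lfloor D\rfloor}\frac{(-(D-k)/f)^k}{k!}\,e^{(D-k)/f}$$

is the function in Erlang's waiting-time formula. Without groups the ratio is exactly $f$. Both statements hold for all $f\ge1$ and $D\ge1$. For $\ell$ groups and weights at most $1$, we compute in polynomial time a schedule with $D=2$ that costs at most $f\,\mathrm{OPT}+\ell+1+\varepsilon$ on every day. For sets of size at most $\Delta$, the ratio is $\lambda/(1-e^{-\lambda})$ with $\lambda=(\ln\Delta)/D$, up to lower-order terms.

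## 1 Introduction

Many covering decisions are made repeatedly. A health provider, for example, chooses new sites for its mobile clinics at each deployment. It may need to reach enough members of every protected group each time, while also reaching every resident reasonably often.

Duppala et al. [2026] model this by the problem FairSC-IF. An instance has a ground set $\mathcal P$ of $n$ elements and subsets $S_1,\dots,S_m$ with weights $w_i\ge0$. It also has possibly overlapping groups $P_1,\dots,P_\ell$ with quotas $k_c$, and a promise $p_j\in[0,1]$ for each element. A *cover* is any subcollection of the sets, and it is *group fair* if it covers at least $k_c$ elements of each $P_c$. A *fair lottery* is a distribution over group fair covers under which each $j$ is covered with probability at least $p_j$. The least expected weight of a fair lottery is $\mathrm{OPT}$. The *frequency* $f$ is the largest number of sets containing one element. We put $\Delta=\max_i|S_i|$ and $w_{\max}=\max_i w_i$.

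Their motivation for the promises is that repeated draws turn probabilities into frequencies. This happens only in the long run. A resident covered independently with probability $1/2$ will eventually be missed twenty times in a row.

In this paper we ask how much more it costs to guarantee that nobody ever falls more than $D$ visits behind. We determine the answer exactly. It shows that regular service for individuals is strictly more expensive in the presence of group constraints, even though the benchmark lottery already pays for those constraints.

## 2 Preliminaries and Problem Formulation

We assume that every element lies in some set and that $k_c\le|P_c|$. We write $y^+=\max\{y,0\}$. The relaxation of Duppala et al. [2026] is

$$\min\sum_i w_ix_i\quad\text{s.t.}\quad p_j\le y_j\le\sum_{i:j\in S_i}x_i\ \ \forall j,\qquad \sum_{j\in P_c}y_j\ge k_c\ \ \forall c,\qquad 0\le x,y\le1. \tag{1}$$

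The marginals of any fair lottery are feasible for (1), so its value $\mathrm{LP}$ is at most $\mathrm{OPT}$.

**Definition of Lag.** The *lag at rate $r$* of a 0-1 sequence $u_1,u_2,\dots$ is the supremum of $r|I|-\sum_{t\in I}u_t$ over intervals $I$, including the empty one. Define the *debt* by

$$b_0=0,\qquad b_t=(b_{t-1}+r-u_t)^+ .$$

By induction, $b_t$ is the largest deficit of an interval ending at $t$. Hence the lag equals $\sup_t b_t$.

**Definition 1.** *A* schedule *is a sequence $C_1,C_2,\dots$ of group fair covers. It has lag at most $D$ if, for every element $j$, the indicator sequence of the days covering $j$ has lag at most $D$ at rate $p_j$.*

In particular, $j$ is never missed on more than $D/p_j$ consecutive days. Throughout, $D\ge1$ is a real number.

**Performance Criteria.** Let $c_D(T)$ be the least total weight of a $T$-day schedule of lag at most $D$, and put $\mathrm{OPT}_D=\sup_T c_D(T)/T$. Since $c_D$ is superadditive, this is also the limit as $T\to\infty$. The *price of regular service* on a class of instances is the supremum of $\mathrm{OPT}_D/\mathrm{OPT}$ over its members with $\mathrm{OPT}>0$. We denote it by

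- $\Pi(f,D)$ for frequency at most $f$;
- $\Pi_0(f,D)$ for frequency at most $f$ and no groups;
- $\Pi_{\rm size}(\Delta,D)$ for set size at most $\Delta$.

**Lemma 1.** *Let $(x,y)$ be feasible for (1), and let $r_i\ge\min\{1,fx_i\}$. Let $\sigma(j)$ maximize $x_i$ among the sets containing $j$. Then $r_{\sigma(j)}\ge y_j\ge p_j$. Consequently, a schedule has lag at most $D$ if the uses of each set $S_i$ have lag at most $D$ at rate $r_i$.*

*Proof.* We have $y_j\le\min\{1,fx_{\sigma(j)}\}$, and $j$ is covered whenever $S_{\sigma(j)}$ is used. □

## 3 Related Work and Contributions

For a single day, Inamdar and Varadarajan [2018] give an $O(f+\log\ell)$-approximation under group quotas. Duppala et al. [2026] add the promises and obtain expected weight $f\,\mathrm{OPT}+\ell w_{\max}$. Lodi et al. [2021] study fairness aggregated over a finite horizon, with an application to healthcare.

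Bounded lag is classical when the daily constraint is a cardinality bound [Tijdeman, 1980, Baruah et al., 1996]. Liu and Reis [2025] treat a weighted version.

The closest work concerns waiting times when one member of a set system is chosen per step. Cohen et al. [2013] show that the gap between deterministic and memoryless schedules, for the maximum weighted wait, is $O(\log n+\log f)$ and can be $\Omega(\log n)$. Cicerone et al. [2019] give an $O(\log n)$-approximation. Mendoza-Cadena et al. [2026] show that, for rates in the convex hull of the system, the best guarantee on rate times wait is $2$ for matroids and $\Theta(\log n)$ in general.

### 3.1 Limitations of prior techniques

The concentration bounds of Duppala et al. [2026] concern many individuals on one day, so they do not control one individual over many days. Group fair covers do not form a matroid, so the matroid intersection argument of Mendoza-Cadena et al. [2026] does not apply. The logarithmic bounds have unmatched constants and grow with $n$ even when $f$ or $\Delta$ is fixed.

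A tight lower bound faces a further obstacle. A scheduler can plan ahead and reuse covers, so its choices need not resemble independent samples.

### 3.2 Our Contributions

Our main result (Theorem 1) is that $\Pi_0(f,D)=f$ and $\Pi(f,D)=W(D)/(W(D)-1)$. For example, $\Pi(f,1)=1/(1-e^{-1/f})$.

| | $D=1$ | $D=2$ | $D=3$ | $D\to\infty$ |
|---|---|---|---|---|
| $f=1$ | 1.582 | 1.272 | 1.176 | 1 |
| $f=2$ | 2.541 | 2.119 | 2.031 | 2 |
| $f=3$ | 3.528 | 3.072 | 3.011 | 3 |

Table 1: The price $\Pi(f,D)$, rounded to three decimals.

For lotteries, the factor $f$ is a loss incurred by efficient algorithms. For schedules of bounded lag, it is unavoidable even with unlimited computation.

Theorem 2 attains the factor $f$ deterministically, with an additive loss in the number of groups and a budget that holds on every day. Theorem 3 gives the tradeoff between weight and lag for sparse families, including its leading constant.

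Several ingredients are standard. Sampling followed by repair is the alteration method [Srinivasan, 2001]. Our potentials come from queueing theory [Erlang, 1909, Kingman, 1964]. Assigning each element to its heaviest set follows Bandyapadhyay et al. [2023]. Theorem 2 combines the prefix constraints of Baruah et al. [1996] with a counting argument in the style of Király et al. [2012].

## 4 Algorithmic Results

**SampleAndRepair Algorithm.** The input is a fair lottery together with its set marginals $x_i$. Put $r_i=\min\{1,fx_i\}$. Sets with $r_i=1$ are used every day. Every other set keeps a debt $b_i$ at rate $r_i$. Each day has two steps.

1. **Sample.** Draw a cover from the lottery, independently of the past.
2. **Repair.** Add every set $S_i$ with $r_i<1$ that was not drawn and has $b_i+r_i>D$. Then update the debts.

### 4.1 Correctness and Fairness Guarantees

Two invariants hold with probability one.

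1. **Group fairness.** Each day's cover contains a cover drawn from the lottery.
2. **Bounded debt.** Every debt is at most $D$. Indeed, the debt of a used set does not increase, and an unused set has $b_i+r_i\le D$.

By Lemma 1, the output is a schedule of lag at most $D$.

### 4.2 Analysis of SampleAndRepair

Define $W(y)=0$ for $y<0$, and

$$W(y)=\sum_{k=0}^{\lfloor y\rfloor}\frac{(-(y-k)/f)^k}{k!}e^{(y-k)/f}\qquad(y\ge0).$$

For $f\ge2$, the function $(1-1/f)W$ is the waiting-time distribution of the M/D/1 queue with load $1/f$ [Erlang, 1909]. We prove the properties we need directly. Put

$$V(y)=\int_{-\infty}^yW(u)\,du,\qquad g(y)=V(y)-V(y-1).$$

Note that $V(y^+)=V(y)$.

**Lemma 2.** *The function $W$ is continuous on $[0,\infty)$, and $W$ and $g$ are nondecreasing on $\mathbb R$. Moreover,*

$$g(y)=f\,(W(y)-1)\qquad(y\ge0). \tag{2}$$

*For $y>0$, the ratio $W(y)/(W(y)-1)$ exceeds $f$, and it tends to $f$ as $y\to\infty$.*

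*Proof.* For $k\ge1$ the $k$th term vanishes at $y=k$, which gives continuity. Termwise differentiation gives $fW'(y)=W(y)-W(y-1)$ at nonintegers $y>0$. Integrating, with $W(0)=1$, gives (2).

On $[0,1]$ we have $W(y)=e^{y/f}$. The difference $W(y)-W(y-1)$ is continuous on $[1,\infty)$ and positive at $1$. If it had a first zero $y_0$, then $W$ would be strictly increasing on $[0,y_0]$, a contradiction. So $W$ is strictly increasing on $[0,\infty)$, and $g$ is nondecreasing.

It follows that $f(W(y)-1)=g(y)<W(y)$, so the ratio exceeds $f$. If $W$ has a finite limit, then $g$ has the same limit, and the ratio tends to $f$ by (2). Otherwise the ratio tends to $1$, which forces $f=1$. □

**Lemma 3.** *In the first $T$ days, the expected number of uses of $S_i$ is at most $Tx_i\,W(D)/(W(D)-1)$.*

*Proof.* If $r_i=1$, then $1\le fx_i$ and Lemma 2 applies. Otherwise write $x=x_i$ and $r=fx$. Given the current debt $b$, the expected value of $V$ at the new debt, before any repair, is

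$$V(b+r)-x\,g(b+r)=V(b+r)-rW(b+r)+r\le V(b)+r .$$

The equality is (2), and the inequality holds because $W$ is nondecreasing.

A repair lowers $V$ by $g(b+r)\ge g(D)$. The potential starts at $0$ and is never negative. Hence the expected number of repairs is at most $Tr/g(D)=Tx/(W(D)-1)$. Sampling contributes another $Tx$ uses. □

### 4.3 A Matching Lower Bound

Our instance forces two kinds of waste. First, it has so many sets that some $f$ of them share both an element and a pattern of use. Second, its groups force each cover to contain a collection that looks random from the viewpoint of a single set. We use many time scales, so that reusing these collections can help on only a few of them.

Fix $f$ and $D$, and let $L>f$ be an integer. Terms $o(1)$ refer to $L\to\infty$. They, and the constants in $O(\cdot)$, depend only on $f$ and $D$. For $s\in[L]$ put

$$T_s=L^{2s},\qquad x_s=L^{1-2s},\qquad r_s=(1-f/L)fx_s .$$

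Also put $T_0=1$ and $T=T_L$. Let $M$ be sufficiently large in terms of $f$ and $L$. Let $\pi_s$ be the product measure on $\{0,1\}^M$ in which each coordinate has mean $x_s$.

- **Sets.** For each $s\in[L]$ and $\omega\in\{0,1\}^M$ there is a set $(s,\omega)$ of weight $\pi_s(\omega)/x_s$. For $a\in[M]$, the collection $B_a=\{(s,\omega):\omega_a=1\}$ has weight $L$.
- **Elements.** For each $s$ and each tuple $\omega^1,\dots,\omega^f$, with repetitions allowed, there is an element lying in exactly the sets $(s,\omega^1),\dots,(s,\omega^f)$. Its promise is the fraction of $a\in[M]$ for which $B_a$ covers it. The element of the tuple $(\omega,\dots,\omega)$ is *private* to $(s,\omega)$.
- **Groups.** For each collection $H$ of sets that meets every $B_a$, the private elements of the members of $H$ form a group with quota $1$.

The frequency is at most $f$. A cover is group fair exactly when its complement is not such a collection $H$, that is, exactly when it contains some $B_a$. A uniformly random $B_a$ is a fair lottery, so $\mathrm{OPT}\le L$.

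Given a $T$-day schedule, call the set $(s,\omega)$ *regular* if its uses have lag at most $D$ at rate $r_s$.

**Lemma 4.** *In every $T$-day schedule of lag at most $D$, the irregular sets of each scale $s$ have total weight at most $1/L$. This remains true if the groups are deleted.*

*Proof.* Partition $\{0,1\}^M$ into at most $2^T$ classes according to the days on which $(s,\omega)$ is used. The classes of measure below $M^{-1/2}$ have total weight at most $2^TM^{-1/2}/x_s\le1/L$. We show that every other class $K$ consists of regular sets.

Let $q_a=\pi_s(\omega_a=1\mid K)$. The functions $(\omega_a-x_s)/\sqrt{x_s(1-x_s)}$ are orthonormal under $\pi_s$. Bessel's inequality for the indicator of $K$ gives

$$\sum_a(q_a-x_s)^2\le 1/\pi_s(K)\le M^{1/2}.$$

So the average of $|q_a-x_s|$ is at most $M^{-1/4}$.

Draw $\omega^1,\dots,\omega^f$ independently from $\pi_s(\cdot\mid K)$. The expected promise of the corresponding element is

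$$\frac1M\sum_a\bigl(1-(1-q_a)^f\bigr)\ge fx_s-\frac{f^2x_s^2}{2}-fM^{-1/4}\ge r_s,$$

because $x_s\le1/L$ and $M$ is large. Hence some such element has promise at least $r_s$. It is covered exactly on the days when the sets of $K$ are used, so these sets are regular. □

Now keep the groups, and fix a $T$-day schedule of lag at most $D$. Give day $t$ a *label* $a_t$ with $B_{a_t}\subseteq C_t$. A use of $(s,\omega)$ on day $t$ is *forced* if $\omega_{a_t}=1$, and *extra* otherwise. The forced uses have total weight $LT$.

Split $[T]$ into consecutive *$s$-blocks* of length $T_s$. For an $s$-block $J$ with $s\ge1$, let $R(J)$ count the days $t\in J$ whose latest earlier day with the same label lies in $J$, but outside the $(s-1)$-block of $t$. A day is counted only at the smallest scale at which these two days share a block. Therefore

$$\sum_{s=1}^L\ \sum_{s\text{-blocks }J}R(J)\le T. \tag{3}$$

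**Lemma 5.** *For each $s$-block $J$ there is a function $N_J:\{0,1\}^M\to[0,T_s]$ such that (i) every regular set $(s,\omega)$ has at least $N_J(\omega)$ extra uses in $J$, and (ii)*

$$\frac{\mathbb E_{\pi_s}[N_J]}{x_s}\ge\frac{(1-o(1))\,T_s}{W(D)-1}-O(R(J)).$$

The proof, in Appendix A, reverses the potential argument of Lemma 3. We can now state the main theorem.

**Theorem 1.** *For every integer $f\ge1$ and every real $D\ge1$,*

$$\Pi(f,D)=\frac{W(D)}{W(D)-1}\qquad\text{and}\qquad\Pi_0(f,D)=f .$$

*Proof.* For the upper bound on $\Pi$, apply Lemma 3 to an optimal lottery. For each horizon, some outcome has at most the expected weight.

For the lower bound, sum Lemma 5 over all blocks of all scales. By Lemma 4, omitting the irregular sets loses at most $T/L$ per scale. By (3), the extra uses therefore have weight at least

$$\frac{(1-o(1))\,LT}{W(D)-1}-O(T).$$

Add the forced weight $LT$, divide by $T\cdot\mathrm{OPT}\le LT$, and let $L\to\infty$.

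Now suppose there are no groups. Take the marginals $x$ of an optimal lottery and put $r_i=\min\{1,fx_i\}$. Use $S_i$ on day $t$ exactly when $\lfloor tr_i\rfloor>\lfloor(t-1)r_i\rfloor$. These uses have lag at most $1$ at rate $r_i$, so Lemma 1 gives $\Pi_0\le f$.

Conversely, delete the groups from our instance. The regular sets of scale $s$ have weight at least $(1-1/L)/x_s$, and each is used at least $r_sT-D$ times. Since $x_sT\ge L$, each scale costs at least $f-o(1)$ per day. Thus $\mathrm{OPT}_D\ge(f-o(1))L$. □

### 4.4 Iterated Rounding with a Daily Budget

SampleAndRepair needs a lottery as input and bounds only the expected weight. When there are few groups, we can work directly from (1) and bound the weight of every day.

**Lemma 6.** *Given rational $A\in\mathbb R^{d\times m}$ and $r\in[0,1]^m$, and a horizon $T$, we can find $X^1,\dots,X^T\in\{0,1\}^m$ in time polynomial in $T$ and the input size such that:*

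*(i) for each $t$, some $\zeta\in[0,1]^m$ satisfies $\zeta\le X^t$, $A\zeta=Ar$ and $\|X^t-\zeta\|_1\le d$;*

*(ii) there are $z^t\in[0,1]^m$ with $z^t\le X^t$ and*

$$\lfloor vr_i\rfloor\le\sum_{t\le v}z^t_i\le\lceil vr_i\rceil\qquad\forall i\in[m],\ v\in[T]. \tag{4}$$

*Proof.* Maintain a set $O$ of *open* days, initially $[T]$. Consider the polytope of $z\in[0,1]^{m\times T}$ satisfying (4), together with $Az^t=Ar$ for open $t$ and $z^t\le X^t$ for closed $t$. Initially it contains the point with all $z^t=r$.

Take a vertex $z$, and let $F$ be its set of fractional coordinates. For each $i$, the tight constraints in (4) cut an initial segment of $[T]$ into disjoint intervals, each with an integer sum. Let $q$ be the number of these intervals, over all $i$, that contain a fractional coordinate.

Since $z$ is a vertex, $|F|\le q+d|O|$. The fractional coordinates in each of the $q$ intervals sum to a positive integer. Hence

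$$\sum_{(i,t)\in F}(1-z_i^t)\le|F|-q\le d|O| .$$

So some open day $t$ has $\|\lceil z^t\rceil-z^t\|_1\le d$. Set $X^t=\lceil z^t\rceil$ and close $t$. Then (i) holds with $\zeta=z^t$, and $z$ lies in the new polytope. After $T$ rounds, the last $z$ gives (ii). □

**Theorem 2.** *For every $\varepsilon>0$, a deterministic algorithm, polynomial in the input size and $1/\varepsilon$, finds an infinite schedule of period $\lceil m/\varepsilon\rceil$ such that (i) its lag is less than $2$, and (ii) every day has weight at most $f\,\mathrm{LP}+(\ell+1+\varepsilon)w_{\max}$.*

*Proof.* Solve (1) and put $T=\lceil m/\varepsilon\rceil$. Let $r_i$ be $\min\{1,fx_i\}$ rounded up to a multiple of $1/T$. Then $w\cdot r\le f\,\mathrm{LP}+\varepsilon w_{\max}$.

Apply Lemma 6 with $d=\ell+1$. One row of $A$ is $w$, and the row for group $c$ is $A_{ci}=|\{j\in P_c:\sigma(j)=i\}|$. Part (i) of that lemma gives the weight bound. With Lemma 1, it also shows that day $t$ covers at least

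$$(AX^t)_c\ge(Ar)_c=\sum_{j\in P_c}r_{\sigma(j)}\ge k_c$$

elements of $P_c$.

Each $Tr_i$ is an integer, so the periodic extension of $z$ satisfies (4) for all $v$. In any interval $(u,v]$, the set $S_i$ is therefore used at least $\lfloor vr_i\rfloor-\lceil ur_i\rceil\ge(v-u)r_i-2+2/T$ times. Lemma 1 finishes the proof. □

**Tightness.** The factor $f$ cannot be lowered for any fixed lag, even against $\mathrm{OPT}$ and with any constant multiple of $w_{\max}$ added. Indeed, the group-free instance of Section 4.3 has $w_{\max}\to0$ as $M\to\infty$.

The term $\ell+1$ cannot be lowered against $\mathrm{LP}$. Take $\ell$ disjoint unit-weight sets, each a group of $N$ elements with quota $1$ and zero promises. Add a unit-weight singleton set whose element has promise $1/N$. Then $\mathrm{LP}=(\ell+1)/N$, but some day must use all $\ell+1$ sets.

## 5 Lag guarantees for sparse set families

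When sets are small, it is cheaper to keep debts for elements. For $\theta>0$ define

$$\rho(\theta)=\frac{\theta}{1-e^{-\theta}}=\theta+\frac{\theta}{e^\theta-1}.$$

This function is increasing and $1$-Lipschitz, and $1<\rho(\theta)\le1+\theta$.

### 5.1 Poisson Sampling ALG($\theta$)

Each day, draw $N$ from the Poisson distribution of mean $\theta$ conditioned on $N\ge1$. Thus $\mathbb E[N]=\rho(\theta)$. Take the union of $N$ independent covers from a fair lottery. This union is group fair.

Each element $j$ keeps a debt $b_j$ at rate $p_j$. If the union misses $j$ and $b_j+p_j>D$, *repair* $j$ by adding a cheapest set containing it. The debt of $j$ is credited only for coverage by the union and for its own repairs. As in Section 4.1, the lag is at most $D$.

**Lemma 7.** *If the lottery has expected weight $c$, then the first $T$ days of ALG($\theta$) have expected weight at most $Tc\,\rho(\theta)(1+\Delta e^{-\theta D})$.*

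*Proof.* Fix an element with promise $p$. The union covers it with probability at least

$$q=\mathbb E[1-(1-p)^N]=\frac{1-e^{-\theta p}}{1-e^{-\theta}}\le\rho(\theta)p .$$

The distribution of $N$ is chosen so that $1-q+qe^{-\theta}=e^{-\theta p}$ for every $p$.

Use the potential $e^{\theta b}$. Before any repair, its expected new value is at most

$$(1-q)e^{\theta(b+p)}+q\max\{1,e^{\theta(b+p-1)}\}\le e^{\theta b}+q(1-e^{-\theta}).$$

Since $D\ge1$, a repair lowers the potential by at least $e^{\theta D}(1-e^{-\theta})$. The potential never falls below its initial value $1$. So the expected number of repairs is at most $Tqe^{-\theta D}$.

Let $w^j$ be the least weight of a set containing $j$. For any cover $C$, the sum of $w^j$ over the covered elements is at most $\Delta w(C)$. Taking expectations gives $\sum_jp_jw^j\le\Delta c$. Repairs therefore cost at most $T\rho(\theta)e^{-\theta D}\Delta c$, and sampling costs at most $T\rho(\theta)c$. □

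The same exponent appears in a lower bound, proved in Appendix B.

**Lemma 8.** *There is an absolute constant $C_0$ such that, whenever $D\ge1$ and $\theta D\ge1$, some instance with unit weights, no groups and at most $e^{\theta D}(D+\theta D)^{C_0}$ elements has $0<\mathrm{OPT}\le1$ and $\mathrm{OPT}_D\ge\rho(\theta)$.*

**Theorem 3.** *There is an absolute constant $C$ such that, for all $\Delta\ge3$ and $D\ge1$,*

$$\left|\Pi_{\rm size}(\Delta,D)-\rho\!\left(\frac{\ln\Delta}{D}\right)\right|\le C\,\frac{\ln(D+\ln\Delta)}{D}.$$

*The same estimate holds for the class of instances with at most $\Delta$ elements in total.*

*Proof.* Put $\lambda=(\ln\Delta)/D$ and $\Lambda=D+\ln\Delta>2$. Lemma 7 with $\theta=\lambda+(\ln\Lambda)/D$ bounds the price by

$$\rho(\theta)\left(1+\frac1\Lambda\right)\le\rho(\lambda)+\frac{\ln\Lambda}{D}+\frac{1+\theta}{\Lambda}\le\rho(\lambda)+\frac{2+\ln\Lambda}{D}.$$

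For the lower bound, take $\theta=\lambda-C_0(\ln\Lambda)/D$. If $\theta D\ge1$, Lemma 8 gives an instance with at most $\Delta$ elements and ratio at least $\rho(\theta)\ge\rho(\lambda)-C_0(\ln\Lambda)/D$. Otherwise $\rho(\lambda)\le1+(1+C_0\ln\Lambda)/D$, and a single element with promise $1$ gives ratio $1$. □

**Tradeoffs between weight and lag.** At $D=1$ the price is $\ln\Delta\pm O(\ln\ln\Delta)$ as $\Delta\to\infty$. For a fixed budget factor $\alpha>1$, let $\theta_\alpha$ solve $\rho(\theta_\alpha)=\alpha$. The price is nonincreasing in $D$, so the least lag that can always be achieved at weight $\alpha\,\mathrm{OPT}$ is $(1+o(1))(\ln\Delta)/\theta_\alpha$. We leave open the exact price when $f$ and $\Delta$ are both bounded.

## A Omitted Proofs from Section 4

*Proof of Lemma 5.* The block $J$ consists of $L^2$ consecutive $(s-1)$-blocks, which we call *steps*. Put

$$h=r_sT_{s-1}=(1-f/L)f/L<1 .$$

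For a given $\omega$, let $u_k$ be the number of forced uses of $(s,\omega)$ in step $k$. Starting from $b_0=0$, define

$$e_k=\mathbf 1[\,b_{k-1}+h-u_k>D\,],\qquad b_k=(b_{k-1}+h-u_k-e_k)^+ .$$

Then $0\le b_k\le D$ for all $k$. Set $N_J=\sum_ke_k$, so that $N_J\le L^2\le T_s$.

**Part (i).** Let a regular set $(s,\omega)$ have $e'_k$ extra uses in step $k$. Suppose that $\sum_{i\le k}e_i>\sum_{i\le k}e'_i$ for some $k$, and take the first such $k$. Then $e_k=1$.

Let $k_0<k$ be the last index with $b_{k_0}=0$, and let $I=(k_0,k]$. No truncation at zero occurs strictly between $k_0$ and $k$. So $e_k=1$ gives

$$\sum_{i\in I}(h-u_i)-\Bigl(\sum_{i\in I}e_i-1\Bigr)>D .$$

The choice of $k$ gives $\sum_{i\in I}e'_i\le\sum_{i\in I}e_i-1$. Hence $\sum_{i\in I}(h-u_i-e'_i)>D$, which contradicts regularity.

**Part (ii).** Draw $\omega$ from $\pi_s$. The labels are fixed and do not depend on this draw. Call a label *old* in step $k$ if it occurred in an earlier step of $J$. Write $u_k=u'_k+u''_k$, where $u''_k$ counts the forced uses on days with old labels.

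The debt $b_{k-1}$ depends only on coordinates indexed by old labels. So $u'_k$ is independent of $b_{k-1}$, and $\mathbb E[u'_k]\le x_sT_{s-1}=1/L$. The first occurrence in step $k$ of each old label is counted by $R(J)$. A union bound therefore gives

$$\sum_k\Pr[u''_k>0]\le x_sR(J). \tag{5}$$

Write $b=b_{k-1}$ and $y=b+h$. Since $g$ is nondecreasing and $0\le V(y)\le V(D+1)$,

$$V(b_k)\ge V(y)-u'_k\,g(y)-\mathbf 1[u''_k>0]\,V(D+1)-e_k\,g(D+h). \tag{6}$$

By (2) and the monotonicity of $W$,

$$\mathbb E\bigl[V(y)-u'_kg(y)\mid b\bigr]-V(b)\ \ge\ hW(b)-\frac fL\bigl(W(b+h)-1\bigr)=(1-o(1))\frac fL .$$

The last estimate is uniform in $b\in[0,D]$, because $W$ is uniformly continuous on $[0,D+1]$.

Take expectations in (6), sum over the $L^2$ steps, and apply (5). This gives

$$V(D)\ge(1-o(1))fL-V(D+1)\,x_sR(J)-g(D+h)\,\mathbb E[N_J].$$

Finally, $L=x_sT_s$ and $g(D+h)=(1+o(1))f(W(D)-1)$. Rearranging proves (ii). □

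## B Omitted Proofs from Section 5

The logarithmic lower bound of Mendoza-Cadena et al. [2026] uses an element that is missed throughout a short window. To get the sharp exponent, we look for an element covered at most $k$ times, with $k$ chosen according to $\theta$.

*Proof of Lemma 8.* Put

$$\alpha=\rho(\theta),\qquad \beta=\alpha e^{-\theta}=\alpha-\theta,\qquad k=\left\lfloor\frac{\beta D}{1-\beta}\right\rfloor,\qquad \nu=\alpha(D+k).$$

Since $\beta=\theta/(e^\theta-1)\le1/(1+\theta/2)$, we have $k\le2D/\theta\le2D^2$. Hence

$$\max\{\alpha,k+1\}\le\nu\le3(D+\theta D)^2 .$$

Next put

$$\varphi=\lceil16\nu^2\rceil,\qquad m=\varphi^2,\qquad T=\lfloor(D+k)\varphi\rfloor+1,\qquad u=\lfloor\alpha T\rfloor .$$

Then $\nu\varphi-1\le u\le\nu(\varphi+1)<m-\varphi$.

The instance has $m$ unit-weight sets. Each element is specified by the $\varphi$-subset $F\subseteq[m]$ of sets containing it, and has promise $1/\varphi$. A single uniformly random set is a fair lottery, so $0<\mathrm{OPT}\le1$.

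We will choose the elements so that, for every list in $[m]^u$, some $F$ contains at most $k$ of the entries, counted with multiplicity. This suffices. If a $T$-day schedule makes at most $u$ uses of sets, pad them to such a list. Some element is then covered at most $k$ times, and its deficit is at least $T/\varphi-k>D$. So $c_D(T)\ge u+1>\alpha T$.

Fix a list, and fix $U\subseteq[m]$ of size exactly $u$ containing all its entries. Let $F$ be a uniformly random $\varphi$-subset.

**Step 1: comparison with a Poisson probability.** The hypergeometric formula gives

$$\Pr[|F\cap U|=k]\ge\frac1{k!}\left(\frac{(\varphi-k)(u-k)}{m}\right)^{k}\left(1-\frac{u}{m-\varphi}\right)^{\varphi}.$$

The base of the $k$th power is at least $\nu(1-(k+1)/\varphi)$. That power is therefore at least $\nu^k(1-k(k+1)/\varphi)\ge\frac{15}{16}\nu^k$.

For the last factor, use $1-a\ge e^{-a/(1-a)}$ together with

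$$\frac{\varphi u}{m-\varphi-u}\le\frac{\nu(\varphi+1)}{\varphi-3\nu}\le\nu+\frac4{13}.$$

We obtain $\Pr[|F\cap U|=k]\ge\frac12e^{-\nu}\nu^k/k!$.

**Step 2: the exponent.** Let $\nu'=\beta(D+k)$. The choice of $k$ gives $k\le\nu'<k+1$. The two expressions for $\beta$ give $\nu=e^\theta\nu'=\nu'+\theta(D+k)$. Therefore

$$\frac{e^{-\nu}\nu^k}{k!}=e^{-\theta D}\,\frac{e^{-\nu'}(\nu')^k}{k!}\ge\frac{e^{-\theta D}}{e^2(k+1)} .$$

For $k\ge1$ the inequality follows from $k!\le e\,k^{k+1/2}e^{-k}$, and for $k=0$ it is immediate.

**Step 3: multiplicities.** Conditioned on $|F\cap U|=k$, the intersection is a uniform $k$-subset of $U$. The expected number of list entries in $F$ is then $u\cdot k/u=k$. By Markov's inequality, this number is at most $k$ with conditional probability at least $1/(k+1)$.

Altogether, $F$ contains at most $k$ entries with probability at least

$$\eta=\frac{e^{-\theta D}}{2e^2(k+1)^2}.$$

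Choose $n=\lfloor u\ln m/\eta\rfloor+1$ elements independently. The probability that some list has no suitable element is at most $m^ue^{-\eta n}<1$, so a good choice exists. Finally, $n=O(e^{\theta D}\nu^5\ln(2\nu))$. Since $D+\theta D\ge2$, this is at most $e^{\theta D}(D+\theta D)^{C_0}$ for an absolute constant $C_0$. □
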